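# The Exact Minimax Risk of Scale-Invariant Sparse PCA on Meta-elliptical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic minimax error, including its constant, for estimating an $s$-sparse leading eigenvector of the latent correlation matrix of a $d$-dimensional meta-elliptical distribution. With $n$ observations and leading eigenvalues $\lambda_1>\lambda_2$, a new rank-based estimator has sine error at most
$$\Big(\frac{\pi}{\sqrt2}+o(1)\Big)\frac{\sqrt{\lambda_1}}{\lambda_1-\lambda_2}\sqrt{\frac{s\log(d/s)}{n}}$$
with high probability, whenever this quantity and $s/d$ tend to zero. No condition is placed on the marginal transformations, the generating variable or the smallest eigenvalue. A matching lower bound shows that no estimator has a smaller constant. The least favorable distributions are continuous, but reveal only one bit per entry.

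**Keywords:** Sparse principal component analysis; Elliptical copula; Sharp minimax constant; Quadrant correlation

## 1 Introduction

Scale-invariant principal component analysis (PCA) estimates the leading eigenvectors of a correlation matrix. When the dimension $d$ is large relative to the sample size $n$, one commonly assumes that the leading eigenvector $\theta_1$ has at most $s$ nonzero entries. Han and Liu (2014) studied this problem for meta-elliptical data, which become elliptical after unknown increasing transformations of the coordinates. Their estimator $\hat\theta^*_k$ is the $k$-sparse leading eigenvector of the sine-transformed Kendall's tau matrix. Their main result, Theorem 4.2, states that for $k\ge s$, with probability at least $1-d^{-5/2}$,
$$|\sin\angle(\hat\theta^*_k,\theta_1)|\le\frac{6\pi}{\lambda_1-\lambda_2}\,k\sqrt{\frac{\log d}{n}}. \tag{1.1}$$

This bound raises three questions: (i) What is the correct dependence on the sparsity over the whole family? (ii) What is the correct dependence on the eigenvalues? (iii) What is the best constant, and which estimator attains it?

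One line of research addresses (i) under further assumptions. Han and Liu (2017) obtained the restricted spectral norm rate $\lambda_1\sqrt{s\log d/n}$ under a sign sub-Gaussian condition. Barber and Kolar (2018) established sub-Gaussianity of the signs at the scale of the condition number. Mitra and Zhang (2014) obtained the square-root dependence on $s$ for Gaussian copulas. A second line addresses (ii) for Gaussian or sub-Gaussian covariance models, where the eigenvalues enter through $\sqrt{\lambda_1\lambda_2}/(\lambda_1-\lambda_2)$ (Vu and Lei, 2012, 2013; Cai et al., 2013). None of these results identifies the optimal constant.

In this article we answer the three questions for the meta-elliptical family. The minimax squared error is asymptotic to
$$\frac{\pi^2}{2}\cdot\frac{\lambda_1}{(\lambda_1-\lambda_2)^2}\cdot\frac{s\log(d/s)}{n},$$
in the sense of Corollary 4.6. Our estimator uses Kendall's tau only as a pilot. It then forms a smoothed quadrant correlation matrix and performs one penalized refinement.

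Section 2 fixes the notation and the distribution family. Section 3 describes the model and the estimator, and Section 4 states the results. Section 5 compares them with earlier work and lists their limitations. The proofs are in the Appendix.

## 2 Elliptical and Meta-elliptical Distributions

Scalar functions, absolute values and inequalities act entrywise on vectors and matrices, and $\circ$ is the entrywise product. The subvector of $v$ indexed by $S$ is $v_S$. The spectral norm is $\|\cdot\|_2$. The sub-exponential and sub-Gaussian Orlicz norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. For $1\le k\le d$, put
$$N_k(v):=\max\{\|v\|_2,\|v\|_1/\sqrt k\},\qquad \|M\|_{(k)}:=\sup\{|u^TMv|:N_k(u)\le1,\ N_k(v)\le 1\}.$$
The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Elliptical Distribution

**Definition 2.1.** Let $\Sigma=AA^T$, where $A\in\mathbb R^{d\times q}$ has rank $q$. We write $Z\sim EC_d(0,\Sigma,\xi)$ if $Z\overset d=\xi AU$, where $U$ is uniform on $\mathbb S^{q-1}$ and the generating variable $\xi\ge0$ is independent of $U$.

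Throughout, $\Sigma$ has unit diagonal and $\mathbb P(\xi=0)=0$. The coordinates of $Z$ then share a symmetric law, whose distribution function we call $Q$. The law of $\operatorname{sign}(Z)=\operatorname{sign}(AU)$ does not depend on $\xi$. Hence Sheppard's formula for the Gaussian case gives
$$T:=\mathbb E\operatorname{sign}(Z)\operatorname{sign}(Z)^T=\tfrac2\pi\arcsin\Sigma,\qquad \|T\|_2\le\|\Sigma\|_2. \tag{2.1}$$
The inequality holds because $T$ is a convex combination of entrywise powers of $\Sigma$, each of norm at most $\|\Sigma\|_2$ by Schur's inequality.

### 2.2 Meta-elliptical Distribution

**Definition 2.2** (Fang et al., 2002; Han and Liu, 2014). A vector $X$ with continuous margins satisfies $X\sim ME_d(\Sigma,\xi;f_1,\dots,f_d)$ if the $f_j$ are strictly increasing and $Z:=(f_j(X_j))_{j\le d}\sim EC_d(0,\Sigma,\xi)$. The matrix $\Sigma$ is the latent generalized correlation matrix.

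For an independent copy $X'$ we have $\operatorname{sign}(X-X')=\operatorname{sign}(Z-Z')$. The vector $Z-Z'$ is elliptical with the same $\Sigma$, so $T$ is also the population Kendall's tau matrix.

## 3 Methodology

### 3.1 Statistical Model

**Definition 3.1.** For $s<d$, the model $\mathcal M_d(s)$ consists of all meta-elliptical laws such that the two largest eigenvalues of $\Sigma$ satisfy $\lambda_1>\lambda_2$, and the unit leading eigenvector $\theta_1$ has support $S$ of size at most $s$.

We observe independent $x_1,\dots,x_n$ from such a law, and set
$$L:=\log(d/s),\qquad \omega:=\sqrt{\frac{\lambda_1sL}{n}},\qquad \delta:=\frac{\omega}{\lambda_1-\lambda_2}.$$
Since $\lambda_1\le\|\theta_1\|_1^2$, $\operatorname{tr}\Sigma=d$ and $\Sigma^2\preceq\lambda_1\Sigma$, we have
$$1\le\lambda_1\le s,\qquad q\ge d/s,\qquad \sum_k\Sigma_{jk}^2\le\lambda_1,\qquad \sqrt{L/n}\le\omega/\lambda_1\le\delta. \tag{3.1}$$

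### 3.2 Method

**3.2.1 Kendall's tau based Pilot.** Let
$$\hat T^K:=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(x_i-x_{i'})\operatorname{sign}(x_i-x_{i'})^T,\qquad \hat R^K:=\sin(\tfrac\pi2\hat T^K).$$
The estimator $\hat\theta_k^*$ in (1.1) maximizes $v^T\hat R^Kv$ over unit vectors with at most $k$ nonzero entries. We denote the maximum by $\hat\lambda_k^*$. It is at least one almost surely.

**3.2.2 Smoothed Quadrant Correlation and Refinement.** We first give an informal motivation. If the generating variables of the observations are widely separated, then $\operatorname{sign}(x_i-x_{i'})$ is decided by the observation with the larger one. Kendall's tau then weights the observations unequally. The quadrant correlation (Blomqvist, 1950) takes signs about the medians and weights all observations equally. However, errors in the estimated medians can affect the same observations in every coordinate, and so accumulate. We therefore smooth the sign over a window slightly wider than the error of a median.

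**Algorithm 1.** The inputs are the data, the sparsity $s$ and a tolerance $\eta\in(0,1/4]$.

1. From the first $m:=\lceil\eta^2n\rceil$ observations, compute $(\tilde\theta,\tilde\lambda):=(\hat\theta_s^*,\hat\lambda_s^*)$ and the marginal empirical distribution functions $\hat F_j$. Set
$$\epsilon:=\eta^5\sqrt{\frac{sL}{n\tilde\lambda}},\qquad \tau:=(1+\eta)\frac{\pi}{\sqrt2}\sqrt{\frac{\tilde\lambda L}{n}}.$$
2. Let $\psi(x):=\max\{-1,\min\{x,1\}\}$. For $i>m$, put $Y_{ij}:=\psi\big((2\hat F_j(x_{ij})-1)/\epsilon\big)$, and form
$$\hat T:=\frac1{n-m}\sum_{i>m}Y_iY_i^T,\qquad \hat R:=\sin(\tfrac\pi2\hat T).$$
3. Let $\hat v$ be any local minimizer of
$$\tfrac12v^T(\tilde\lambda I-\hat R)v+\tau\|v\|_1\quad\text{subject to}\quad \tilde\theta^Tv=1,\quad\|v-\tilde\theta\|_1\le\eta^{14}\sqrt s.$$
Output $\hat\theta:=\hat v/\|\hat v\|_2$.

The estimator uses only the coordinatewise ranks and does not require the eigenvalues. The powers of $\eta$ are chosen to keep the proofs short.

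## 4 Theoretical Properties

All parameters may vary with $n$. We treat in turn the pilot, the matrix $\hat R$, the estimator $\hat\theta$ and the lower bound.

### 4.1 Pilot Estimation

**Proposition 4.1.** *Under $\mathcal M_d(s)$, let $s\le k\le d$, $t>0$ and $x:=\{k\log(ed/k)/\lambda_1+t\}/n$. With probability at least $1-e^{-t}$,*
$$|\sin\angle(\hat\theta_k^*,\theta_1)|\le\frac{C\lambda_1\sqrt x}{\lambda_1-\lambda_2},\qquad |\hat\lambda_k^*-\lambda_1|\le C\lambda_1(\sqrt x+x).$$

*Proof.* We use that sign vectors are both bounded and sub-Gaussian. See Appendix A.2.

Taking $t=\frac52\log d$ and using $\lambda_1\le k$ gives (1.1), up to a constant, with $k$ replaced by $\sqrt{\lambda_1k}$.

### 4.2 Latent Generalized Correlation Matrix Estimation

The next theorem gives a bound on $\hat R-\Sigma$ with a large constant, and a bound with the exact constant in the direction of $\theta_1$. Below, $\eta_0\in(0,1/4]$ is a sufficiently small absolute constant.

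**Theorem 4.2.** *For each $\eta\in(0,\eta_0]$ there is $c=c(\eta)>0$ with the following property. If $\mathcal M_d(s)$ holds and $\max\{s/d,\delta\}\le c$, then with probability at least $1-(s/d)^c$,*
$$\|\hat R-\Sigma\|_{(s)}\le C\eta^{-12}\omega \tag{4.1}$$
*and, for all $h\in\mathbb R^d$,*
$$h^T(\hat R-\Sigma)\theta_1\le\Big(1+\frac\eta2\Big)\frac{\pi}{\sqrt2}\frac{\omega}{\sqrt s}\|h_{S^c}\|_1+C\eta^2\omega N_s(h). \tag{4.2}$$

*Proof.* The main task is to control the bias from smoothing and from the estimated margins, uniformly in $\xi$. See Appendix A.3.

### 4.3 Leading Eigenvector Estimation

**Theorem 4.3** (Upper bound). *For each $\eta\in(0,\eta_0]$ there is $c=c(\eta)>0$ with the following property. If $\mathcal M_d(s)$ holds and $\max\{s/d,\delta\}\le c$, then with probability at least $1-(s/d)^c$,*
$$|\sin\angle(\hat\theta,\theta_1)|\le(1+2\eta)\,\frac{\pi}{\sqrt2}\cdot\frac{\sqrt{\lambda_1}}{\lambda_1-\lambda_2}\sqrt{\frac{s\log(d/s)}{n}}. \tag{4.3}$$

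*Proof.* We insert Theorem 4.2 into the first-order condition for $\hat v$. See Appendix A.4.

**Remark 4.4.** The theorem allows singular $\Sigma$, growing eigenvalues and a vanishing gap. When $\lambda_2$ is large, (4.3) is smaller than the covariance-model rate of Vu and Lei (2012, 2013) by a factor of order $\sqrt{\lambda_2}$. This does not contradict their lower bound, whose matrices do not have unit diagonal.

### 4.4 Minimax Risk

We consider two subclasses of $\mathcal M_d(s)$.

* **Class I.** Given $\sigma>0$, let $\mathcal P$ contain the laws with $\sqrt{\lambda_1}/(\lambda_1-\lambda_2)\le\sigma$. Assume that $s\min\{1,\sigma^2\}\to\infty$.
* **Class II.** Given $a>b\ge1$, let $\mathcal P$ contain the laws with $\lambda_1\ge a$ and $\lambda_2\le b$, and put $\sigma:=\sqrt a/(a-b)$. Assume that $a=o(s)$ and $sL=o(nb)$, and that either $a\to\infty$ or both $a$ and $b$ are integers.

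By (3.1), Class I is empty unless $s\sigma^2\ge1$, so its condition is mild. Class II tracks the two eigenvalues separately. In both classes every law satisfies $\delta\le\bar\delta:=\sigma\sqrt{sL/n}$.

**Theorem 4.5** (Lower bound). *Let $\mathcal P$ be of Class I or II, with $s/d\to0$ and $\bar\delta\to0$. For every $\eta\in(0,1)$,*
$$\inf_{\check\theta}\sup_{\mathcal P}\ \mathbb P\Big(|\sin\angle(\check\theta,\theta_1)|\ge(1-\eta)\frac{\pi}{\sqrt2}\bar\delta\Big)\to1.$$
*The infimum is over all unit-vector estimators, whether or not they are based on ranks.*

*Proof.* We choose $\xi$ and a prior on the $f_j$ under which the data reveal only the signs of a Gaussian sample. We then bound the error in that experiment from below. See Appendix A.5.

**Corollary 4.6** (Exact risk). *Under the conditions of Theorem 4.5,*
$$\inf_{\check\theta}\sup_{\mathcal P}\ \mathbb E\sin^2\angle(\check\theta,\theta_1)=\Big(\frac{\pi^2}{2}+o(1)\Big)\sigma^2\,\frac{s\log(d/s)}{n}.$$

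*Proof.* Given Theorems 4.3 and 4.5, only uniform integrability remains. See Appendix A.6.

## 5 Discussion

The closest earlier results are those of Han and Liu (2014, 2017), Mitra and Zhang (2014) and Barber and Kolar (2018). Ours go further in three respects: (i) The rate $\sqrt{s\log(d/s)/n}$ holds over the entire meta-elliptical family; (ii) The numerator contains $\sqrt{\lambda_1}$, where the earlier square-root bounds have at least $\lambda_1$ or the condition number; (iii) The upper and lower bounds agree in the constant. We know of no earlier exact constant for this problem.

The constant factors as $2\cdot(\pi/2)^2$. The factor $2$ is familiar from sparse normal means (Donoho et al., 1992) and sparse regression (Su and Candès, 2016). Our prior, with one signal in each group, comes from that literature. The factor $(\pi/2)^2$ is the asymptotic variance of the sine-transformed quadrant correlation at zero correlation. Dirksen et al. (2022) studied this estimator for Gaussian one-bit data with known center.

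Several tools are borrowed. Lemma A.1 is a direct consequence of the spherical Brascamp–Lieb inequality. Lemma A.2 combines the variational method of Catoni and Giulini (2017) and Zhivotovskiy (2024) with Maurey's sampling argument (Pisier, 1981). Lemma A.3 handles the sine by entrywise power series, following Wegkamp and Zhao (2016) and Barber and Kolar (2018). Penalized refinement near a pilot, with guarantees for all local minimizers, follows Janková and van de Geer (2018) and Loh and Wainwright (2015).

The results have the following limitations. The pilot is a combinatorial optimum, like the estimator in (1.1), and the sparsity bound $s$ is an input. The failure probability in (4.3) is larger than that in (1.1). The tuning is asymptotic, and we have not evaluated it numerically. Finally, the upper bound holds for all eigenvalue configurations, but we claim sharpness only for the classes of Section 4.4.

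## A Appendix

We abbreviate $\lambda:=\lambda_1$, $\gamma:=\lambda_1-\lambda_2$, $\theta:=\theta_1$ and $N:=N_s$.

### A.1 Auxiliary Lemmas

We use the following inequality, which extends that of Carlen et al. (2004). It is due to Barthe et al. (2006); see also Barthe et al. (2011, Section 3.1). If $U$ is uniform on $\mathbb S^{q-1}$, and unit vectors $A_j$ and numbers $c_j>0$ satisfy $\sum_jc_jA_jA_j^T\preceq I$, then for all measurable $F_j\ge0$,
$$\mathbb E\prod_jF_j(A_j^TU)^{c_j/2}\le\prod_j\{\mathbb EF_j(A_j^TU)\}^{c_j/2}. \tag{A.1}$$

**Lemma A.1.** *Let $Z\sim EC_d(0,\Sigma,\xi)$, let $g_j:\mathbb R\to[-1,1]$ be odd and measurable, and put $V:=\sum_jv_jg_j(Z_j)$. Then $\|V\|_{\psi_2}\le C\sqrt\lambda\|v\|_2$ and $\mathbb EV^2\le2\lambda\sum_jv_j^2\,\mathbb Eg_j(Z_j)^2$.*

*Proof.* The rows $A_j$ of $A$ are unit vectors, and $\sum_jA_jA_j^T=A^TA\preceq\lambda I$. Apply (A.1) given $\xi$, with $c_j=1/\lambda$. Since the $g_j$ are odd,
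$$\mathbb E(e^{tV}\mid\xi)\le\prod_j\big\{\mathbb E(\cosh(2\lambda tv_jg_j(Z_j))\mid\xi)\big\}^{1/(2\lambda)}\le e^{\lambda t^2\|v\|_2^2}.$$
This gives the first claim. For the second, compare the coefficients of $t^2$ in the first inequality and average over $\xi$. ∎

**Lemma A.2.** *Let $1\le\lambda\le k\le d$ and $K\ge1$. Let $Y\in[-1,1]^d$ satisfy $\|v^TY\|_{\psi_2}\le K\sqrt\lambda$ whenever $N_k(v)\le1$. For independent copies $Y_i$, put $E:=n^{-1}\sum_iY_iY_i^T-\mathbb EYY^T$, and let $x:=\{k\log(ed/k)/\lambda+t\}/n$. With probability at least $1-e^{-t}$,*
$$\|E\|_{(k)}\le CK^2\lambda(\sqrt x+x).$$
*The same holds for a U-statistic of order two whose kernel is distributed as $YY^T$.*

*Proof.* Let $e_j$ be the standard basis vectors. For $N_k(v)\le1$, let $\nu_v$ put mass $p_j:=|v_j|/\sqrt k$ at $\operatorname{sign}(v_j)\sqrt k\,e_j$ and the remaining mass at $0$. Its mean is $v$. Let $\nu$ put mass $1/2$ at $0$ and mass $1/(4d)$ at each $\pm\sqrt k\,e_j$. Then
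$$\mathrm{KL}(\nu_v\|\nu)\le\log2+\log(4d/k)+\sum_jp_j\log(kp_j)\le\log(8ed/k),$$
because the last sum is at most $k\sum_jp_j^2\le1$.

Put $r:=\lceil k/\lambda\rceil\le2k/\lambda$. For a $2r$-tuple of points in the support of $\nu$, let $w$ and $w'$ be the averages of its two halves. For a fixed $\beta>0$, define
$$F:=(w^TY)(w'^TY)-\mathbb E_Y(w^TY)(w'^TY),\qquad \Psi(w,w'):=\log\mathbb E_Ye^{\beta F}.$$
For every tuple,
$$\mathbb E\exp\{n\beta w^TEw'-n\Psi(w,w')\}\le1. \tag{A.2}$$
Integrate (A.2) against $\nu^{\otimes2r}$ and apply Markov's inequality. Then apply the Donsker–Varadhan inequality with $\Pi:=\nu_u^{\otimes r}\otimes\nu_v^{\otimes r}$. With probability at least $1-e^{-t}$, for all $u,v$ in the unit ball of $N_k$,
$$n\beta\,u^TEv\le n\,\mathbb E_\Pi\Psi+2r\log(8ed/k)+t. \tag{A.3}$$

Under $\Pi$ and given $Y$, the variable $(w-u)^TY$ is a centered average of $r$ independent variables with values in $[-\sqrt k,\sqrt k]$. By Hoeffding's lemma its $\psi_2$ norm is at most $C\sqrt{k/r}\le C\sqrt\lambda$. So under the joint law of $(w,w',Y)$, both $w^TY$ and $w'^TY$ have $\psi_2$ norm at most $CK\sqrt\lambda$. Hence $F$ is centered with $\|F\|_{\psi_1}\le CK^2\lambda$. For $\beta\le c_0/(K^2\lambda)$, with $c_0$ a small absolute constant, Jensen's inequality gives
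$$\mathbb E_\Pi\Psi\le\log\mathbb E_\Pi\mathbb E_Ye^{\beta F}\le C\beta^2K^4\lambda^2.$$
Taking $\beta=c_0\min\{1,\sqrt x\}/(K^2\lambda)$ in (A.3) proves the claim.

A U-statistic of order two is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. By convexity, (A.2) holds for it with $\lfloor n/2\rfloor$ in place of $n$. The rest of the proof is unchanged. ∎

**Lemma A.3.** *Let $\mathcal G$ be the convex hull of $\{yy^T:y\in[-1,1]^d\}$. For $B_0,B_1\in\mathcal G$ and all $u,v$,*
$$\big|u^T\{\sin(\tfrac\pi2B_1)-\sin(\tfrac\pi2B_0)\}v\big|\le4\sup_{y\in[-1,1]^d}|(y\circ u)^T(B_1-B_0)(y\circ v)|.$$
*In particular, $\|\sin(\frac\pi2B_1)-\sin(\frac\pi2B_0)\|_{(k)}\le4\|B_1-B_0\|_{(k)}$.*

*Proof.* With $B_t:=(1-t)B_0+tB_1$, the difference of sines equals $\frac\pi2(B_1-B_0)\circ\int_0^1\cos(\frac\pi2B_t)\,dt$. The set $\mathcal G$ contains the all-ones matrix and is closed under $\circ$, so it contains every entrywise power of $B_t$. Expand the cosine. Use $u^T(M\circ yy^T)v=(y\circ u)^TM(y\circ v)$ and $\frac\pi2\cosh\frac\pi2<4$. ∎

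**Lemma A.4.** *Suppose that $L\ge2$ and $(\mathbb E|\zeta_j|^L)^{1/L}\le B$ for $j\le d$. With probability at least $1-e^{-L}$, all $v$ satisfy $\sum_j|v_j\zeta_j|\le e^2B\sqrt s\,N(v)$.*

*Proof.* By Markov's inequality, $\|\zeta\|_L\le ed^{1/L}B$ with the stated probability. By interpolation, $\|v\|_{L/(L-1)}\le\|v\|_1^{1-2/L}\|v\|_2^{2/L}\le s^{1/2-1/L}N(v)$. Apply Hölder's inequality and $(d/s)^{1/L}=e$. ∎

The last lemma shows that smoothing the sign creates a bias that is linear in the probability of the smoothed region, for every $\xi$.

**Lemma A.5.** *Let $Z\sim EC_d(0,\Sigma,\xi)$ with $q\ge4$. Let $g$ be odd, and nonincreasing on $(0,\infty)$ with values in $[0,1]$ there. Suppose that $\mathbb E|g(Z_j)|\le\kappa$. Then there is $\alpha\in[0,1]$ such that, for all $k$,*
$$\big|\mathbb Eg(Z_j)\operatorname{sign}(Z_k)-\kappa\alpha\Sigma_{jk}\big|\le C\kappa\Sigma_{jk}^2.$$

*Proof.* Let $R$ be the length of the projection of $\xi U$ on a fixed plane. Then $R^2$ is $\xi^2$ times an independent $\mathrm{Beta}(1,q/2-1)$ variable. Since $q\ge4$, it has a nonincreasing density $p$ on $(0,\infty)$. Put $\Gamma(z):=\mathbb Eg(zR)$ for $0<z\le1$. The monotonicity of $g$ and of $p$ gives
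$$\Gamma(1)\le\Gamma(z)=z^{-2}\int_0^\infty g(\sqrt y)\,p(y/z^2)\,dy\le z^{-2}\Gamma(1). \tag{A.4}$$
If the plane contains $A_j$, then $|Z_j|\le R$. Hence $\Gamma(1)\le\kappa$, and we may define $\alpha$ by $\kappa\alpha=\frac2\pi\Gamma(1)$.

If $|\Sigma_{jk}|>1/2$, the left side of the claim is at most $2\kappa\le8\kappa\Sigma_{jk}^2$. Otherwise write $\Sigma_{jk}=\sin\beta$ with $|\beta|\le\pi/6$. Then $(Z_j,Z_k)\overset d=(R\cos\varphi,R\sin(\varphi+\beta))$, where $\varphi$ is a uniform angle independent of $R$. By symmetry,
$$\mathbb Eg(Z_j)\operatorname{sign}(Z_k)=\frac1\pi\int_{-\pi/2}^{\pi/2}\Gamma(\cos\varphi)\operatorname{sign}(\varphi+\beta)\,d\varphi=\frac2\pi\int_0^\beta\Gamma(\cos\varphi)\,d\varphi.$$
By (A.4), this lies between $\kappa\alpha\beta$ and $\kappa\alpha\tan\beta$. Both are within $C\kappa\sin^2\beta$ of $\kappa\alpha\sin\beta$. ∎

### A.2 Proof of Proposition 4.1

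Lemma A.1, applied to $Z-Z'$, shows that $\operatorname{sign}(X-X')$ satisfies the hypothesis of Lemma A.2 with $K=C$. Put $\Delta:=\hat R^K-\Sigma$. By (2.1) and Lemmas A.2 and A.3, $\|\Delta\|_{(k)}\le C\lambda(\sqrt x+x)$ with probability at least $1-e^{-t}$. Since $\theta$ is feasible, $|\hat\lambda_k^*-\lambda|\le\|\Delta\|_{(k)}$.

Write $v:=\hat\theta_k^*$ and $\varepsilon:=|\sin\angle(v,\theta)|$. The vectors $v\pm\theta$ are $2k$-sparse, and $\|v-\theta\|_2\|v+\theta\|_2=2\varepsilon$. As in Vu and Lei (2012), the optimality of $v$ gives
$$\gamma\varepsilon^2\le\theta^T\Sigma\theta-v^T\Sigma v\le(v-\theta)^T\Delta(v+\theta)\le4\varepsilon\|\Delta\|_{(k)}.$$
This proves the bound on the angle when $x\le1$. When $x>1$ that bound is trivial, since $\gamma\le\lambda$. ∎

### A.3 Proof of Theorem 4.2

Fix $\eta$. Here and in Appendix A.4, $o(1)$ refers to the limit $\max\{s/d,\delta\}\to0$ and is uniform over the model. In this limit $L\to\infty$, and $n\to\infty$ by (3.1). The constants $C$ do not depend on $\eta$. Call an event *likely* if it fails with probability at most $C_\eta e^{-c_\eta L}$, for constants depending only on $\eta$. For small $c(\eta)$, a fixed number of likely events hold together with probability at least $1-(s/d)^{c(\eta)}$.

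**Step 1: The pilot sample.** Choose the sign of $\theta$ so that $\theta^T\tilde\theta\ge0$. Proposition 4.1, with $k=s$, $t=L$ and sample size $m$, shows that it is likely that
$$|\tilde\lambda-\lambda|\le C\omega/\eta,\qquad\|\tilde\theta-\theta\|_2\le C\delta/\eta. \tag{A.5}$$
Then $\tilde\lambda=(1+o(1))\lambda$ and $\lambda\epsilon=(1+o(1))\eta^5\omega$.

Let $\hat Q_j$ be the empirical distribution function of the $j$th latent coordinate in the pilot sample. Define
$$D_j:=2\|\hat Q_j-Q\|_\infty,\qquad \mathsf D(v):=\sqrt\lambda\sum_j|v_j|D_j,\qquad \mathsf F^2:=\sum_j\sum_{k\in S}D_j^2\Sigma_{jk}^2.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|D_j\|_{\psi_2}\le C/\sqrt m$. By the triangle inequality and (3.1), both $\|\mathsf D(\theta)\|_{\psi_2}^2$ and $\|\mathsf F^2\|_{\psi_1}$ are at most $C\lambda s/m\le C\omega^2/(\eta^2L)$. Combining this with Lemma A.4, applied with $B=C\sqrt{L/m}$, we find that it is likely that
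$$\mathsf D(\theta)+\mathsf F\le\eta^8\omega,\qquad \mathsf D(v)\le C\eta^{-1}\omega N(v)\quad\text{for all }v. \tag{A.6}$$
From now on we condition on a pilot sample satisfying (A.5) and (A.6).

**Step 2: Odd and even parts.** A score vector $Y$ has coordinates $Y_j=\phi_j(Z_j)$, where $\phi_j:=\psi((2\hat Q_j-1)/\epsilon)$ is nondecreasing. The function $\phi_0:=\psi((2Q-1)/\epsilon)$ is odd, and $|\phi_j-\phi_0|\le D_j/\epsilon$. Since $2Q(Z_j)-1$ is uniform on $[-1,1]$, we have $\mathbb E|\phi_0-\operatorname{sign}|(Z_j)\le\epsilon/2$ and
$$\mathbb E|\phi_j-\phi_0|(Z_j)\le\frac12\int_{\mathbb R}\Big\{\psi\Big(\frac{y+D_j}\epsilon\Big)-\psi\Big(\frac{y-D_j}\epsilon\Big)\Big\}dy=2D_j.$$
Write $\phi_j=\operatorname{sign}-g_j+\chi_j$, where $\chi_j$ is the even part of $\phi_j$. On $(0,\infty)$, the odd part of $\phi_j$ is nondecreasing with values in $[0,1]$. So $g_j$ satisfies the hypotheses of Lemma A.5. Moreover,
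$$\mathbb E|g_j(Z_j)|\le\kappa_j:=\epsilon+2D_j,\qquad|\chi_j|\le D_j/\epsilon,\qquad\mathbb E\chi_j(Z_j)^2\le2D_j^2/\epsilon. \tag{A.7}$$

Put $g:=(g_j(Z_j))_j$, $\chi:=(\chi_j(Z_j))_j$, $H:=\mathbb E\,g\operatorname{sign}(Z)^T$ and $\bar T:=\mathbb EYY^T$. Since $Z\overset d=-Z$, odd and even terms are orthogonal. Therefore
$$\bar T-T=-H-H^T+\mathbb Egg^T+\mathbb E\chi\chi^T. \tag{A.8}$$

**Step 3: The bias.** Let $\|u\|_2,\|v\|_2\le1$. We bound the terms of (A.8) in turn.

By (3.1) we may assume $q\ge4$. Lemma A.5 gives $H_{jk}=\kappa_j\tilde H_{jk}$, where $\tilde H_{jk}=\alpha_j\Sigma_{jk}+r_{jk}$ and $|r_{jk}|\le C\Sigma_{jk}^2$. The absolute row and column sums of $(r_{jk})$ are at most $C\lambda$. Hence $\|\tilde H\|_2\le C\lambda$ and $|\tilde H_{jk}|\le C|\Sigma_{jk}|$, so
$$|u^THv|\le C\lambda\epsilon+C\sum_{j,k}|u_j|D_j|\Sigma_{jk}||v_k|. \tag{A.9}$$
By the Cauchy–Schwarz inequality, the double sum is at most $\mathsf D(u)$. If $v$ is supported on $S$, it is also at most $\mathsf F$.

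For the term in $g$, split the coordinates at the level $z:=\epsilon+\mathsf D(v)/\lambda$. Where $D_j\le z$ we have $\mathbb Eg_j(Z_j)^2\le3z$, and we use Lemma A.1. Where $D_j>z$ we have $\mathbb Eg_j(Z_j)^2\le3D_j^2/z$, and we use Minkowski's inequality. This yields
$$\mathbb E(v^Tg)^2\le C\lambda z+C\frac{\mathsf D(v)^2}{\lambda z}\le C\{\lambda\epsilon+\mathsf D(v)\}. \tag{A.10}$$
Finally, (A.7) gives
$$\mathbb E(v^T\chi)^2\le\frac{2\mathsf D(v)^2}{\lambda\epsilon},\qquad|v^T\chi|\le\sqrt\lambda\,\frac{\mathsf D(v)}{\lambda\epsilon}. \tag{A.11}$$

Now let $N(v)\le1$. Insert (A.6) and $\lambda\epsilon\asymp\eta^5\omega$ into (A.9)–(A.11), and apply the Cauchy–Schwarz inequality to the last two terms of (A.8).

* If $N(u)\le1$, the terms in $H$, $g$ and $\chi$ contribute at most $C\eta^{-1}\omega$, $C\eta^{-1}\omega$ and $C\eta^{-7}\omega$.
* If $|u|\le|\theta|$, they contribute at most $C\eta^5\omega$, $C(\eta^5\eta^{-1})^{1/2}\omega$ and $C\eta^{8-1-5}\omega$.

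Also, Lemma A.1 applied to the odd parts of the $\phi_j$, together with (A.11), gives $\|u^TY\|_{\psi_2}\le C\sqrt\lambda\{1+\mathsf D(u)/(\lambda\epsilon)\}$. In summary,
$$|u^T(\bar T-T)v|\le C\eta^{-7}\omega,\qquad\|u^TY\|_{\psi_2}\le C\eta^{-6}\sqrt\lambda\qquad\text{if }N(u)\le1, \tag{A.12}$$
$$|u^T(\bar T-T)v|\le C\eta^{2}\omega,\qquad\|u^TY\|_{\psi_2}\le C\sqrt\lambda\qquad\text{if }|u|\le|\theta|. \tag{A.13}$$

**Step 4: Proof of (4.1).** Put $E:=\hat T-\bar T$ and $n':=n-m$. By (A.12) and Lemma A.2 with $t=L$, it is likely that $\|E\|_{(s)}\le C\eta^{-12}\omega$. The matrices $\hat T$, $\bar T$ and $T$ belong to $\mathcal G$. So (A.12) and Lemma A.3 give (4.1).

**Step 5: Proof of (4.2).** Let $\bar R:=\sin(\frac\pi2\bar T)$. By (A.13) and Lemma A.3,
$$|h^T(\bar R-\Sigma)\theta|\le C\eta^2\omega N(h). \tag{A.14}$$
Taylor's theorem gives $(\hat R-\bar R)\theta=W+\zeta$, where
$$W_j:=\frac\pi2\sum_k\cos(\tfrac\pi2\bar T_{jk})\theta_kE_{jk},\qquad|\zeta_j|\le\frac{\pi^2}8\sum_k|\theta_k|E_{jk}^2.$$
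By Hoeffding's and Minkowski's inequalities, $(\mathbb E|\zeta_j|^L)^{1/L}\le C\sqrt sL/n$. By Lemma A.4, it is therefore likely that
$$|h^T\zeta|\le C(sL/n)N(h)\le C\delta\omega N(h)\quad\text{for all }h. \tag{A.15}$$

Each $W_j$ is a centered mean of $n'$ independent copies of $\frac\pi2Y_j\,u^TY$, where $u$ depends on $j$ and $|u|\le|\theta|$. Since $|Y_j|\le1$, (2.1) and (A.13) show that this variable has $\psi_2$ norm at most $C\sqrt\lambda$. Its variance is at most
$$(\pi/2)^2u^T\bar Tu\le(1+o(1))\nu^2,\qquad\nu:=\tfrac\pi2\sqrt\lambda.$$
It follows that $\|W_S\|_2^2$ has $\psi_1$ norm at most $Cs\lambda/n=C\omega^2/L$. So it is likely that $\|W_S\|_2\le\eta^2\omega$.

Put $\tau_0:=(1+\eta/2)\nu\sqrt{2L/n}$, which is the coefficient of $\|h_{S^c}\|_1$ in (4.2), and put $\beta:=n'\tau_0/\nu^2$. By (3.1), $\beta\sqrt\lambda/n'=o(1)$. A second-order expansion of the moment generating function therefore gives
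$$\log\mathbb Ee^{\pm\beta W_j}\le(1+o(1))\frac{\beta^2\nu^2}{2n'}.$$
Using $y_+^2\le e^y$ and $(1+\eta/2)(1-\eta^2)>1$, we obtain
$$\mathbb E(|W_j|-\tau_0)_+^2\le\frac2{\beta^2}\exp\Big\{-(1-o(1))\frac{n'\tau_0^2}{2\nu^2}\Big\}\le\frac{C\lambda}{n}e^{-(1+\eta/2)L}.$$
Since $de^{-L}=s$, the sum over $j$ is at most $C\omega^2e^{-\eta L/2}$. By Markov's inequality, it is likely that $\|(|W|-\tau_0)_+\|_2\le\eta^2\omega$. On these events,
$$h^TW\le\tau_0\|h_{S^c}\|_1+2\eta^2\omega\|h\|_2.$$
Adding (A.14) and (A.15) proves (4.2). ∎

### A.4 Proof of Theorem 4.3

We work on the event where (A.5), (4.1) and (4.2) hold. Put $\Delta:=\hat R-\Sigma$, $\kappa:=\theta^T\tilde\theta=1-o(1)$ and $v^*:=\theta/\kappa$. Then $\tilde\theta^Tv^*=1$ and $\|v^*-\tilde\theta\|_1\le\sqrt{2s}\|v^*-\tilde\theta\|_2=o(\sqrt s)$, so $v^*$ is feasible. The error $h:=\hat v-v^*$ is orthogonal to $\tilde\theta$. Hence
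$$\|h\|_1\le2\eta^{14}\sqrt s,\qquad|h^T\theta|=|h^T(\theta-\tilde\theta)|\le o(1)\|h\|_2. \tag{A.16}$$

The feasible set is convex. Local optimality of $\hat v$ along the segment towards $v^*$, and convexity of the penalty, give
$$h^T(\tilde\lambda I-\hat R)\hat v\le\tau(\|v^*\|_1-\|\hat v\|_1)\le\tau\sqrt s\|h\|_2-\tau\|h_{S^c}\|_1.$$
Since $(\lambda I-\Sigma)v^*=0$, the left side equals
$$h^T(\lambda I-\Sigma)h+(\tilde\lambda-\lambda)(\|h\|_2^2+h^Tv^*)-h^T\Delta h-\kappa^{-1}h^T\Delta\theta.$$
We bound these four terms using (A.16) and $\omega=o(\gamma)$.

* The first is at least $\gamma\{\|h\|_2^2-(h^T\theta)^2\}\ge(1-o(1))\gamma\|h\|_2^2$.
* By (A.5), the second is at most $o(\gamma)\|h\|_2^2+o(\omega)\|h\|_2$ in absolute value.
* We have $N(h)^2\le\|h\|_2^2+2\eta^{14}N(h)$. So (4.1) gives $|h^T\Delta h|\le o(\gamma)\|h\|_2^2+C\eta^2\omega N(h)$.
* The fourth is controlled by (4.2).

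Since $N(h)\le\|h\|_2+\|h_{S^c}\|_1/\sqrt s$, we arrive at
$$(1-o(1))\gamma\|h\|_2^2\le(\tau\sqrt s+C\eta^2\omega)\|h\|_2-\Big(\tau-\frac{\tau_0}\kappa-\frac{C\eta^2\omega}{\sqrt s}\Big)\|h_{S^c}\|_1.$$
Here $\tau\sqrt s=(1+\eta+o(1))\pi\omega/\sqrt2$ and $\tau_0\sqrt s=(1+\eta/2)\pi\omega/\sqrt2$. If $\eta_0$ and then $c(\eta)$ are small enough, the last bracket is nonnegative and $\|h\|_2\le(1+2\eta)\pi\delta/\sqrt2$. Finally, $|\sin\angle(\hat v,\theta)|\le\|h\|_2/\|v^*\|_2\le\|h\|_2$. ∎

### A.5 Proof of Theorem 4.5

For Class I, take $a:=(s/\min\{1,\sigma^2\})^{1/2}$ and $b:=a-\sqrt a/\sigma$. Then $a\to\infty$, $a=o(s)$, $a\sigma^2\to\infty$ and $b\sim a$. Also $sL/(nb)=\bar\delta^2/(b\sigma^2)\to0$. So Class I contains a Class II with the same $\sigma$, and it suffices to treat Class II.

We may argue along subsequences. If $a\to\infty$ and $b$ stays bounded, replace $b$ by $1$. This shrinks the class, preserves the assumptions and changes $\sigma$ by a factor $1+o(1)$. We may thus assume that each of $a$ and $b$ is either an integer or tends to infinity.

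**Step 1: Reduction to signs.** Fix $n$ and $d$, and let $z_1,\dots,z_n$ be independent $N(0,\Sigma)$ vectors. For an integer $B\ge3$, draw $I_1,\dots,I_n$ uniformly from $\{1,\dots,B\}$. Draw $V_{jl}$, for $j\le d$ and $l\le B$, uniformly from $[0,B^2]$. All these draws are independent.

Let $\Phi_j$ be a piecewise linear increasing bijection of $\mathbb R$ such that
$$\Phi_j(t)=t+V_{jl}\qquad\text{whenever }|t-B^3l|\le B,\quad l=1,\dots,B.$$
It exists because $B^3>B^2+2B$. Define
$$x_{ij}:=\operatorname{sign}(z_{ij})\exp\{\Phi_j(B^3I_i+\log|z_{ij}|)\}.$$
Given $(V_{jl})$, the $x_i$ are i.i.d. and are increasing coordinatewise transforms of the elliptical vectors $e^{B^3I_i}z_i$. They are therefore meta-elliptical with latent matrix $\Sigma$. The law of $(V_{jl})$ is a prior on the marginal transformations.

As $B\to\infty$, with probability tending to one uniformly in $\Sigma$, the $I_i$ are distinct and all $|\log|z_{ij}||\le B$. Given such $(I,z)$, the $\log|x_{ij}|$ are independent and uniform on $B^3I_i+\log|z_{ij}|+[0,B^2]$. Deleting the shifts $\log|z_{ij}|$ changes their joint law by at most $nd/B$ in total variation. After this deletion, the data can be simulated from the signs of the $z_{ij}$ without knowing $\Sigma$.

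Let $B\to\infty$, and recall that a supremum over $\mathcal P$ dominates any prior average. It now suffices to prove the bound for randomized estimators that observe only $(\operatorname{sign}z_{ij})$.

**Step 2: A prior on $\Sigma$.** For $y\ge1$, let $p:=\lceil y\rceil$. A *block of strength $y$* with factor $G\sim N(0,1)$ is the $p$-vector
$$\sqrt{y/p}\;G\mathbf 1+\varepsilon,\qquad\varepsilon\sim N\Big(0,\frac{p-y}{p-1}\big(I-\mathbf 1\mathbf 1^T/p\big)\Big).$$
Here $\varepsilon$ is independent of everything else, and $\varepsilon=0$ if $y$ is an integer. The block has unit variances. Its covariance has eigenvalue $y$ in the direction $\mathbf 1$, and its other eigenvalues are at most $1$. Since $\operatorname{Var}\varepsilon_j\le1/p$, we have $\mathbb E\|\varepsilon\|_\infty\le\sqrt{2\log(2p)/p}$. So if $y$ is an integer or $y\to\infty$, all signs of the block equal $\operatorname{sign}G$ with probability tending to one.

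Put
$$K:=\Big\lfloor\frac{s-\lceil a\rceil}{\lceil b\rceil}\Big\rfloor\sim\frac sb,\qquad M:=\lfloor d/s\rfloor,\qquad\rho^2:=(1-\eta)\frac{\pi^2L}{2n}.$$
Then $K\rho^2\to0$ and $\log M\sim L$. Let $J_1,\dots,J_K$ be independent and uniform on $\{1,\dots,M\}$. Given $J$, take independent standard normals $G'$ and $G_{gl}$, for $g\le K$ and $l\le M$, and set
$$G_0:=\rho\sum_gG_{gJ_g}+\sqrt{1-K\rho^2}\,G'.$$
Form one block of strength $a$ with factor $G_0$, and one block of strength $b$ for each factor $G_{gl}$. This uses at most $d$ coordinates. Fill the others with independent standard normals, and call the resulting correlation matrix $\Sigma_J$.

Let $u_0$ and $u_{gl}$ be the normalized indicator vectors of the blocks, and let $w_J:=K^{-1/2}\sum_gu_{gJ_g}$. The span of $u_0$ and $w_J$ is invariant under $\Sigma_J$, which acts on it as
$$\begin{pmatrix}a&\rho\sqrt{abK}\\ \rho\sqrt{abK}&b\end{pmatrix}.$$
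On the orthogonal complement, all eigenvalues are at most $b$. Hence $\lambda_1\ge a$ and $\lambda_2\le b$. The leading eigenvector is
$$\theta_J=u_0\cos\varphi+w_J\sin\varphi,\qquad\tan2\varphi=\frac{2\rho\sqrt{abK}}{a-b},\qquad 0<\varphi<\pi/4.$$
It is $s$-sparse. Since $\bar\delta\to0$,
$$\sin^2\varphi\sim(1-\eta)\frac{\pi^2}2\bar\delta^2. \tag{A.17}$$

**Step 3: The indices cannot be located.** Let $P_{gl}$ be the posterior probability of $J_g=l$ given the signs. We claim that
$$\mathbb E\max_lP_{gl}\to0. \tag{A.18}$$
The left side does not depend on $g$. It is the largest probability of guessing $J_g$, so it can only increase if we reveal more. We reveal $J_{g'}$ and all factors $G_{g'l}$ for $g'\ne g$.

For one observation, put
$$\varsigma:=\sqrt{1-(K-1)\rho^2},\qquad V:=\Big(G_0-\rho\sum_{g'\ne g}G_{g'J_{g'}}\Big)\Big/\varsigma.$$
Then $V$ is standard normal and independent of the revealed factors. Its correlation with $G_{gJ_g}$ is $\varrho:=\rho/\varsigma\sim\rho$. Let $O_l$ be the signs of block $(g,l)$. Let $O$ consist of the revealed factors and all signs outside group $g$. Let $\mathbb P_0$ be the law with the same marginal of $(V,O)$ under which $(V,O)$ is independent of group $g$.

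When $J_g=l$, the density of the latent variables with respect to $\mathbb P_0$ is
$$(1-\varrho^2)^{-1/2}\exp\Big\{\frac{2\varrho VG_{gl}-\varrho^2(V^2+G_{gl}^2)}{2(1-\varrho^2)}\Big\}.$$
By Taylor's theorem in $\varrho$, this equals $1+\varrho VG_{gl}$ up to an error of norm $O(\varrho^2)$ in $L^3(\mathbb P_0)$. Taking conditional expectations, the likelihood ratio of one observation is
$$\ell=1+\varrho\,\mathbb E_0(V\mid O)\,\mathbb E_0(G_{gl}\mid O_l)+\mathsf r,\qquad\|\mathsf r\|_{L^3(\mathbb P_0)}\le C\varrho^2. \tag{A.19}$$

We next show that
$$\mathbb E_0\{\mathbb E_0(V\mid O)^2\}\le\frac2\pi+o(1). \tag{A.20}$$
Obtain $O^*$ from $O$ by replacing every sign in the block of $G_0$ with $\operatorname{sign}V$. Since $\mathbb E_0(G_0-V)^2\to0$, Step 2 gives $\mathbb P_0(O\ne O^*)\to0$. Moreover, $|V|$ is independent of $O^*$. Put $\Xi(O):=\mathbb E_0(|V|\mid O)-\sqrt{2/\pi}$. Then
$$\mathbb E_0|\Xi(O)|=\mathbb E_0\big[(|V|-\sqrt{2/\pi})\{\operatorname{sign}\Xi(O)-\operatorname{sign}\Xi(O^*)\}\big]\le2\,\mathbb P_0(O\ne O^*)^{1/2}\to0.$$
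Since $\Xi(O)$ is bounded in $L^4$, it also tends to zero in $L^2$. Now $|\mathbb E_0(V\mid O)|\le\sqrt{2/\pi}+\Xi(O)$ gives (A.20). The same argument applies to $\mathbb E_0(G_{gl}\mid O_l)$.

The two conditional expectations in (A.19) are independent under $\mathbb P_0$. Hence $\mathbb E_0(\ell-1)^2\le(4/\pi^2+o(1))\rho^2$ and $\mathbb E_0|\ell-1|^3\le C\rho^3$. For $y\ge-1$,
$$(1+y)^{1+\eta}\le1+(1+\eta)y+\tfrac12\eta(1+\eta)y^2+C|y|^3.$$
Since $\mathbb E_0\ell=1$, the likelihood ratio $\Lambda_l$ of all $n$ observations satisfies
$$\mathbb E_0\Lambda_l^{1+\eta}\le\exp\{\eta(1-\eta^2+o(1))L\}.$$
Consequently,
$$\mathbb E\max_lP_{gl}\le\frac1M\mathbb E_0\max_l\Lambda_l\le\frac1M\Big(\sum_l\mathbb E_0\Lambda_l^{1+\eta}\Big)^{\frac1{1+\eta}}\le\exp\Big\{-\frac{\eta^3-o(1)}{1+\eta}L\Big\}.$$
This proves (A.18).

**Step 4: The loss.** Write an estimator as $\check\theta=\alpha u_0+\sqrt{1-\alpha^2}\,\check w$, where $\check w$ is a unit vector orthogonal to $u_0$. By the Cauchy–Schwarz inequality, $(\check\theta^T\theta_J)^2\le\cos^2\varphi+(\check w^Tw_J)^2\sin^2\varphi$. Therefore
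$$\sin^2\angle(\check\theta,\theta_J)\ge\{1-(\check w^Tw_J)^2\}\sin^2\varphi.$$
The $u_{gl}$ are orthonormal and $\sum_lP_{gl}^2\le\max_lP_{gl}$. So, uniformly over estimators,
$$\mathbb E|\check w^Tw_J|\le K^{-1/2}\,\mathbb E\sum_{g,l}|\check w^Tu_{gl}|P_{gl}\le\Big(\frac1K\sum_g\mathbb E\max_lP_{gl}\Big)^{1/2}\to0.$$
The theorem follows from (A.17) and $\sqrt{1-\eta}>1-\eta$. ∎

### A.6 Proof of Corollary 4.6

The lower bound follows from Theorem 4.5 by letting $\eta\to0$.

For the upper bound, compute $\hat\theta_s^*$ from the full sample and put $\varepsilon^*:=|\sin\angle(\hat\theta_s^*,\theta)|/\bar\delta$. By Proposition 4.1 and $\lambda\le s$, there is an absolute constant $C_1$ such that $\mathbb P(\varepsilon^*>C_1\sqrt{1+t/L})\le e^{-t}$ for all $t>0$. So, uniformly over $\mathcal P$, the variable $\varepsilon^*$ has a bounded fourth moment and $\mathbb P(\varepsilon^*>2C_1)\to0$.

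Fix $\eta\le\eta_0$. Let $\check\theta:=\hat\theta$ if $|\sin\angle(\hat\theta,\hat\theta_s^*)|\le(2C_1+4)\bar\delta$, and let $\check\theta:=\hat\theta_s^*$ otherwise. The function $|\sin\angle|$ is a metric on lines, so
$$\varepsilon:=|\sin\angle(\check\theta,\theta)|/\bar\delta\le\varepsilon^*+2C_1+4.$$
Thus $\varepsilon$ also has a bounded fourth moment. Since $(1+2\eta)\pi/\sqrt2\le4$, Theorem 4.3 shows that, with probability tending to one uniformly over $\mathcal P$, we have $\check\theta=\hat\theta$ and $\varepsilon\le(1+2\eta)\pi/\sqrt2$. The Cauchy–Schwarz inequality on the complementary event gives
$$\sup_{\mathcal P}\mathbb E\varepsilon^2\le(1+2\eta)^2\frac{\pi^2}2+o(1).$$
Since $\eta$ is arbitrary, the corollary follows. ∎
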